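# A Short Proof of Almost-Convexity for Implicit Generative Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bottou, Arjovsky, Lopez-Paz, and Oquab studied the 1-Wasserstein distance from a target distribution to the members of a displacement convex model family. They proved that its level sets are connected at all heights exceeding the infimum by more than $2D$, where $D$ is the expected diameter of the target. We prove this theorem in a few lines by observing that every transport plan from the target is optimal up to $D$. The same lines lower the margin from $2D$ to $D$, and this constant cannot be improved, even in the Euclidean plane.

## 1 Introduction

Training a generative model with the 1-Wasserstein distance means minimizing $W_1(Q,P)$ over a family $\mathcal F$ of distributions $P$, for a fixed target $Q$. Because a generator changes its distribution by moving its samples, the natural notion of convexity for this problem is McCann's displacement convexity [4]. Unfortunately, the Wasserstein distance to a fixed target does not have this property [1, §9.1], [2, Example 6.7].

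Bottou, Arjovsky, Lopez-Paz, and Oquab nevertheless obtained a global guarantee [2, Theorem 6.9]. When $\mathcal F$ is displacement convex and the ground distance is geodesically convex, the level set $\{P\in\mathcal F: W_1(Q,P)\le M\}$ is connected for all
$$
M>\inf_{P\in\mathcal F}W_1(Q,P)+2D .
$$
Their proof, the only one we know of, estimates $W_1(Q,P_t)$ along a geodesic by building a joint distribution of six points. Three points describe the geodesic. Two samples of $Q$ are attached to its ends by gluing two optimal transport plans, and a biased coin selects one of them as the sixth point. The two outcomes are estimated separately and averaged, which leaves a cross term that must be bounded in turn.

Most of this construction can be dispensed with. Attach a single sample of $Q$ to the *start* of the geodesic and hold it fixed. The transport cost then stays below the line joining its initial and final values. We have no control over the plan reached at the end, but we need none, because *every* plan is optimal up to $D$.

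The ingredients have clear precedents. Integrating a pointwise convexity inequality is McCann's argument for potential energies [4]. Holding a sample of a reference measure fixed is the idea behind the generalized geodesics of Ambrosio, Gigli, and Savaré [1, §9.2]. From [2] we keep the first of its pointwise estimates, the detour through a base point that produces $D$, and the strategy of joining all models to a nearly optimal one. Our contribution is to notice that a one-sided estimate suffices and gives the best constant.

Section 2 recalls the definitions. Section 3 contains the entire proof. Section 4, which the proof does not use, shows that the constant is optimal.

## 2 Setup

The assumptions are those of [2].

**Sample space.** Let $(\mathcal X,d)$ be a complete separable metric space with a finite distance. A *constant speed minimal geodesic* is a curve $\gamma:[0,1]\to\mathcal X$ with $d(\gamma_s,\gamma_t)=|s-t|\,d(\gamma_0,\gamma_1)$. The space is *strictly intrinsic* if such a curve joins any two points. Its distance is *geodesically convex* if $d(u,\gamma_t)\le(1-t)\,d(u,\gamma_0)+t\,d(u,\gamma_1)$ for all such curves, all $t\in[0,1]$, and all $u\in\mathcal X$. We assume both properties throughout.

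Suppose that $d(x,y)=t\,d(x,z)$ and $d(y,z)=(1-t)\,d(x,z)$. Following a geodesic from $x$ to $y$ during $[0,t]$ and one from $y$ to $z$ during $[t,1]$ gives a constant speed minimal geodesic that visits $y$ at time $t$. Hence
$$
\forall u\in\mathcal X\qquad d(u,y)\le(1-t)\,d(u,x)+t\,d(u,z). \tag{1}
$$

**Wasserstein distance.** Let $\mathcal P^1$ denote the Borel probability measures on $\mathcal X$ with a finite first moment. For $Q,P\in\mathcal P^1$, let $\Pi(Q,P)$ be the set of *transport plans*, meaning the joint distributions of pairs $(u,x)$ with $u\sim Q$ and $x\sim P$. We equip $\mathcal P^1$ with the distance
$$
W_1(Q,P)=\inf_{\pi\in\Pi(Q,P)}\mathbb E_{(u,x)\sim\pi}[d(u,x)] .
$$
Fix a target $Q\in\mathcal P^1$. Its *expected diameter* is
$$
D=2\inf_{o\in\mathcal X}\mathbb E_{u\sim Q}[d(u,o)] .
$$
We never need either infimum to be attained. The only outside result in the proof is the existence of conditional distributions on Polish spaces: every $\pi\in\Pi(Q,P)$ can be written $\pi(du\,|\,x)\,P(dx)$ for a Markov kernel $\pi(\cdot\,|\,x)$ [3, §10.2].

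**Definition 2.1** ([2, Definitions 5.7 and 6.1]). *A curve $t\in[0,1]\mapsto P_t\in\mathcal P^1$ is a displacement geodesic if, whenever $0\le t\le t'\le1$, there are jointly distributed random points $x,y,y',z$ with laws $P_0,P_t,P_{t'},P_1$ such that $\mathbb E[d(x,z)]=W_1(P_0,P_1)$ and, almost surely,*
$$
d(x,y)=t\,d(x,z),\qquad d(y,y')=(t'-t)\,d(x,z),\qquad d(y',z)=(1-t')\,d(x,z).
$$
*A family $\mathcal F\subset\mathcal P^1$ is displacement convex if any two of its members are joined by a displacement geodesic contained in $\mathcal F$.*

The definition in [2] also asks that $\mathcal F$ be closed, which we do not need. Displacement geodesics are continuous, since $W_1(P_t,P_{t'})\le\mathbb E[d(y,y')]=(t'-t)\,W_1(P_0,P_1)$.

## 3 Almost-convexity

**Theorem 3.1.** *Assume that $\mathcal X$ is a strictly intrinsic Polish space whose distance is geodesically convex, that $\mathcal F\subset\mathcal P^1$ is displacement convex, and that $Q\in\mathcal P^1$ has expected diameter $D$. The level set $L=\{P\in\mathcal F:W_1(Q,P)\le M\}$ is path connected whenever*
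$$
M>\inf_{P\in\mathcal F}W_1(Q,P)+D .
$$

Since $D\le 2D$, this statement contains [2, Theorem 6.9]. We first check that no transport plan is much worse than the best one.

**Lemma 3.2.** *If $u\sim Q$ and $z\sim P\in\mathcal P^1$ have any joint distribution, then $\mathbb E[d(u,z)]\le W_1(Q,P)+D$.*

*Proof of the lemma.* Let $o\in\mathcal X$ and let $(u',z')$ follow any plan in $\Pi(Q,P)$. Since $z$ and $z'$ have the same law, and so do $u$ and $u'$,
$$
\mathbb E[d(u,z)]\;\le\;\mathbb E[d(u,o)]+\mathbb E[d(o,z')]\;\le\;2\,\mathbb E[d(u,o)]+\mathbb E[d(u',z')] .
$$
Take the infimum over $o$ and over the plan. ∎

*Proof of Theorem 3.1.* Let $(P_t)$ be a displacement geodesic and fix $t$. Definition 2.1 with $t'=t$ provides $x\sim P_0$, $y\sim P_t$, $z\sim P_1$ that satisfy (1) almost surely. Take any $\pi\in\Pi(Q,P_0)$ and, given $(x,y,z)$, draw $u$ from $\pi(\cdot\,|\,x)$. Then $(u,x)\sim\pi$, so $u\sim Q$, and (1) yields
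$$
W_1(Q,P_t)\;\le\;\mathbb E[d(u,y)]\;\le\;(1-t)\,\mathbb E[d(u,x)]+t\,\mathbb E[d(u,z)] .
$$
Bound the last expectation with the lemma, then take the infimum over $\pi$:
$$
W_1(Q,P_t)\;\le\;(1-t)\,W_1(Q,P_0)+t\,\big(W_1(Q,P_1)+D\big). \tag{2}
$$
Now fix $P_1\in\mathcal F$ with $W_1(Q,P_1)+D\le M$. Every $P_0\in L$ is joined to $P_1$ by a displacement geodesic in $\mathcal F$, and (2) shows that this geodesic stays in $L$. ∎

The argument uses one conditional draw and one application of convexity. It does not call on the existence theorem for optimal plans, on duality, or on the optimality of the intermediate plans along a geodesic [2, Proposition 5.8].

**Remark 3.3.** Inequality (2) also gives the bound on the convexity violation stated in [2, Proposition 6.8]. Applying it to the geodesic and to its time reversal,
$$
W_1(Q,P_t)-(1-t)\,W_1(Q,P_0)-t\,W_1(Q,P_1)\;\le\;\min\{t,1-t\}\,D\;\le\;2t(1-t)\,D .
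$$
This explains the factor two in the original theorem. The biased coin averages the errors $tD$ and $(1-t)D$ with weights $1-t$ and $t$, which doubles the slope of the error at $t=0$.

**Remark 3.4.** Every local minimum of $W_1(Q,\cdot)$ on $\mathcal F$ has a value within $D$ of the infimum. Indeed, if $P_0$ has a larger value, some $P_1\in\mathcal F$ satisfies $W_1(Q,P_1)+D<W_1(Q,P_0)$. Then (2) gives $W_1(Q,P_t)<W_1(Q,P_0)$ for all $t>0$ along a displacement geodesic joining them in $\mathcal F$.

## 4 The optimal constant

The Wasserstein distance between finite sets in the plane is known to be nonconvex under translations of one of them [5, Appendix B]. Translating just two points is enough to show that the margin $D$ is needed.

**Example 4.1.** Let $a,b$ be unit vectors in the Euclidean plane that form an angle strictly between $0$ and $\pi/2$. Consider
$$
Q=\tfrac12(\delta_a+\delta_{-a}),\qquad
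\mathcal F=\Big\{P_t=\tfrac12\big(\delta_{(1-2t)a}+\delta_{(1-2t)a+2b}\big)\;:\;t\in[0,1]\Big\}.
$$
We have $D=2$, because $\|o-a\|+\|o+a\|\ge2$ with equality at $o=0$.

The members of $\mathcal F$ are translates of each other. A translation is an optimal plan, since no plan costs less than the distance between the means. Therefore $\mathcal F$ is displacement convex and $W_1(P_t,P_{t'})=2|t-t'|$.

Every plan between $Q$ and $P_t$ is a mixture of the two matchings of their atoms. Hence $W_1(Q,P_t)=\min\{A(t),B(t)\}$, where
$$
A(t)=t+\|b+(1-t)a\|,\qquad B(t)=1-t+\|b-ta\| .
$$
Set $M=\|a+b\|<2$. Then $A(0)=M$, and $A(t)>M$ for $t>0$ by the strict triangular inequality, since $a$ and $b$ are not collinear. Moreover $B(0)=2$, so $B(t)>M$ for small $t$. Thus $P_0$ is a strict local minimum and an isolated point of the level set $L$ at height $M$. This set also contains $P_1$, because $B(1)=\|a-b\|<M$. It is therefore disconnected, although
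$$
M-\inf_{P\in\mathcal F}W_1(Q,P)\;\ge\;\|a+b\|-\|a-b\| ,
$$
and the right-hand side tends to $2=D$ as $b\to a$.

Consequently, both Theorem 3.1 and Remark 3.4 become false if $D$ is replaced by $cD$ for any constant $c<1$.

## 5 Conclusion

The connectedness theorem of [2] follows from two facts: the distance to a fixed sample of the target is convex along geodesics, and all transport plans from the target to a given model have the same cost up to $D$. Combining them gives the best possible multiple of $D$. A guarantee with a smaller margin must therefore use more information about the target or the model family.
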